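# The Exact Rank–Error Trade-Off of Non-Iterative Modal Methods for Low-Multilinear-Rank Tensor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The truncated higher-order SVD and its sequential variants see a tensor only through a few Gram matrices of modal unfoldings. This paper determines how accurate such a *modal method* can be. Suppose that $N$ modes are compressed to ranks $K_n$, and that the result is compared with the best approximation of ranks $R_n=\theta_nK_n$, where $\theta_n<1$. We give an algorithm whose squared error is at most $(1+\delta)\rho$ times the optimal one, where
$$\rho=\sup_{0\le x<1}\frac{1-\prod_n\min(1,x/\theta_n)}{1-x}.$$
Its number of sweeps, although large, depends only on $N$, $\delta$ and $\max_n\theta_n$. We prove that no modal method using boundedly many Gram matrices guarantees a factor below $\rho$, in two settings. The first covers deterministic methods with exact Gram matrices, on data with one additional uncompressed mode. The second covers randomized methods on ordinary tensors of order $N\ge3$, when the Gram matrices carry an arbitrarily small fixed error. Our algorithm tolerates such errors. In particular, it reaches the factor $1+\alpha$ with ranks of order $R/\alpha^{1-1/N}$, whereas the three standard non-iterative methods need ranks $R/\alpha$ when $N\ge3$.

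**Index Terms**—Multilinear rank, low-rank approximation, tensor, quasi-optimality, lower bounds.

## I. INTRODUCTION

Tensor subspace analysis replaces a data tensor by its projection onto a product of low-dimensional subspaces, one for each mode. Finding the best such approximation of given multilinear rank (mrank) is NP-hard [1]. One therefore either iterates toward a local optimum, as in the higher-order orthogonal iteration (HOOI) [2], or accepts the result of a fixed number of matrix factorizations.

Three methods of the second kind are the truncated higher-order singular value decomposition (THOSVD) [3], the sequentially optimal modal projections (SeMP) [4], and the sequential low-rank approximation and projection (SeLRAP) of Goulart and Comon [5]. For an $N$th-order tensor, the first two have squared error at most $N$ times the optimal one. SeLRAP appends a backward pass of projections to SeMP. It was proved in [5] to be no worse than either predecessor for mrank $(1,R,R)$, and was observed to be slightly better in other cases. This progression raises the question of where it ends. How accurate can a method be if it performs a bounded number of such modal steps?

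This paper answers the question in the worst case, for every ratio between the ranks of the output and those of the reference. Let the output have mrank at most $\mathbf k=(K_1,\dots,K_N)$, let the reference be the best approximation of mrank $\mathbf r=(R_1,\dots,R_N)$, and put $\theta_n=R_n/K_n$. The answer is the factor
$$\rho\triangleq\sup_{0\le x<1}\frac{1-\prod_{n=1}^N\min(1,x/\theta_n)}{1-x}.\tag{1}$$

When all $\theta_n<1$, a new algorithm, termed shared reweighting and projection (ShaRP), attains $(1+\delta)\rho$ on every tensor (Theorem 6). Its number of sweeps is independent of the data, the dimensions and the size of the ranks. Conversely, no modal method with boundedly many queries guarantees less than $\rho$ (Theorem 9). The lower bound needs no complexity hypothesis. It holds for deterministic methods with exact queries when the data have an extra uncompressed mode. It also holds for randomized methods with slightly inexact queries on ordinary tensors of order $N\ge3$. The results are theoretical, and the constants in ShaRP have not been tuned for practical use.

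*Notation:* We write $\mathcal X\bullet_n\mathbf M$ for the mode-$n$ product, $\mathbf X_{\langle n\rangle}$ for the mode-$n$ unfolding and $\boxtimes$ for the Kronecker product. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbol $\preceq$ denotes the semidefinite order. Eigenvalues $\lambda_i$ are sorted decreasingly, and scalar functions act on Hermitian matrices through their eigenvalues. All projectors are orthogonal.

## II. STATE OF THE ART

Let $\mathcal X\in\mathbb C^{I_1}\otimes\dots\otimes\mathbb C^{I_N}\otimes\mathbb C^J$, with $N\ge2$. The last mode is not compressed, and mrank refers to the first $N$ modes. The case $J=1$ is the ordinary problem of [5]. For $J>1$, a collection of $J$ tensors shares the same subspaces, as in multilinear principal component analysis [6]. The reference error is
$$\varepsilon_\star\triangleq\min\left\{\|\mathcal X-\mathcal Y\|_F^2:\ \operatorname{mrank}(\mathcal Y)\le\mathbf r\right\}.\tag{2}$$
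For a tuple $\mathbf F$ of matrices $\mathbf 0\preceq\mathbf F_n\preceq\mathbf I$, define
$$\varepsilon(\mathbf F)\triangleq\|\mathcal X\|_F^2-\left\langle\mathcal X,\ \mathcal X\bullet_{n=1}^N\mathbf F_n\right\rangle .$$
If the $\mathbf F_n$ are projectors, this is the squared error of the projection.

### A. Guarantees at equal ranks

Let $\mathbf G_n\triangleq\mathbf X_{\langle n\rangle}\mathbf X_{\langle n\rangle}^H$ and $\xi\triangleq\sum_n\sum_{i>R_n}\lambda_i(\mathbf G_n)$. The squared error of THOSVD is at most $\xi$ [3]. Each inner sum is at most $\varepsilon_\star$, by the Eckart–Young theorem. Hence
$$\varepsilon_\star\le\xi\le N\varepsilon_\star.\tag{3}$$
Fahrbach and Ghadiri [7] showed, by explicit examples, that the factor $N$ is tight for THOSVD, SeMP and HOOI.

### B. Guarantees at enlarged ranks

Sketching algorithms reach a factor $1+\alpha$ with rank bounds that grow at least linearly in $1/\alpha$, or without enlargement at a cost exponential in the ranks [8], [9]. For tensor trains, Cedillo Vayson de Pradenne and Cotler [10] recently obtained the factor $1+\alpha$ with ranks $\mathcal O(R/\alpha)$, independently of the order, by a single compression sweep. These are the results closest to our upper bound.

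### C. Modal methods

A *query* consists of a mode $n\le N$ and of square matrices $\mathbf M_m$ for the other compressed modes. Its answer is
$$\boldsymbol\Gamma_n(\mathbf M)\triangleq\left(\mathcal X\bullet_{m\ne n}\mathbf M_m\right)_{\langle n\rangle}\mathbf X_{\langle n\rangle}^H.\tag{4}$$
A *modal method* accesses $\mathcal X$ only through adaptively chosen queries, and may compute freely between them. It returns projectors $\hat{\mathbf P}_n$ of ranks at most $K_n$, and its error is $\varepsilon(\hat{\mathbf P})$. We call an answer *$\tau$-accurate* if it differs from (4) by at most $\tau\varepsilon_\star\prod_m\|\mathbf M_m\|_2$ in nuclear norm.

THOSVD, SeMP and each sweep of HOOI use $N$ queries. SeLRAP uses $\mathcal O(N)$ queries. Indeed, each of its intermediate tensors is $\mathcal X$ multiplied in every mode by a known matrix, and it only needs products of unfoldings of two such tensors.

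## III. SHARED REWEIGHTING AND PROJECTION

### A. Algorithm

Assume $\bar\theta\triangleq\max_n\theta_n<1$, and fix $0<\delta\le1$. Set
$$p\triangleq\left\lceil\frac{20N^2}{\delta(1-\bar\theta)}\right\rceil,\qquad\Lambda\triangleq2p^3,\qquad\eta\triangleq p^{-11},\qquad T\triangleq p^{14},$$
and $\theta_n'\triangleq(1+1/p)\theta_n\le1$. For $b\in[0,1]$, let
$$f(b)\triangleq1-b\,\max\{0,\,1-p(1-b)\}.$$
This function equals $1$ on $[0,1-1/p]$ and then decreases continuously to $f(1)=0$.

The algorithm maintains a matrix $\mathbf 0\preceq\mathbf B_n\preceq\mathbf I$ for each mode. The matrix $\mathbf F_n\triangleq f(\mathbf B_n)$ plays the role of a fractional projector.

**1. Deflation stage.** Compute the $\mathbf G_n$ and $\xi$. If $\xi=0$, return the THOSVD, which is exact. Otherwise scale $\mathcal X$ so that $\xi=1$. By (3),
$$1/N\le\varepsilon_\star\le1.\tag{5}$$
Let $\mathcal H_n$ be spanned by the eigenvectors of $\mathbf G_n$ with eigenvalues above $\Lambda/R_n$. Since $\xi=1$, its dimension satisfies $d_n\le R_n+R_n/\Lambda\le K_n$. Initialize $\mathbf B_n$ as the projector onto $\mathcal H_n^\perp$.

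**2. Reweighting stage.** Perform the following sweep $T$ times.

Record $\mathbf F$ and $\varepsilon(\mathbf F)$. Express all tensors in eigenbases of the $\mathbf B_n$, and denote the eigenvalues of $\mathbf B_n$ and $\mathbf F_n$ by $b_{n,i}$ and $f_{n,i}$. Give each eigenvector the *level* $g_{n,i}\triangleq(\lfloor p\theta_nf_{n,i}\rfloor+2)/p$. Each mode has at most $p$ distinct levels, and
$$\theta_n'f_{n,i}\le g_{n,i}\le\theta_nf_{n,i}+2/p.\tag{6}$$
For every $S\subseteq\{1,\dots,N\}$, let
$$\mathcal X_S\triangleq\mathcal X\bullet_{n\in S}\mathbf B_n^{1/2}\bullet_{n\notin S}(\mathbf I-\mathbf B_n)^{1/2}.\tag{7}$$
For $S\ne\emptyset$ and $\mathbf i=(i_1,\dots,i_N)$, let $h_S(\mathbf i)$ be the harmonic mean of the numbers $g_{m,i_m}$, $m\in S$. For $n\in S$, let $\mathcal X_{S,n}$ be obtained by multiplying entry $(\mathbf i,j)$ of $\mathcal X_S$ by $h_S(\mathbf i)/g_{n,i_n}$. These tensors share $\mathcal X_S$ among the modes in $S$:
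$$\mathcal X_S=\frac1{|S|}\sum_{n\in S}\mathcal X_{S,n}.\tag{8}$$
Compute the *loads*
$$\mathbf L_n\triangleq\sum_{S\ni n}\frac1{|S|}(\mathcal X_{S,n})_{\langle n\rangle}(\mathcal X_{S,n})_{\langle n\rangle}^H.$$
Then replace every $\mathbf B_n$ by $\mathbf B_n^+$, where
$$\mathbf B_n'\triangleq\mathbf B_n^{1/2}(\mathbf I+\eta R_n\mathbf L_n)^{-1}\mathbf B_n^{1/2},\qquad\mathbf B_n^+\triangleq\min(1,e^{s_n}\mathbf B_n'),\tag{9}$$
and $s_n\ge0$ is the least number for which $\operatorname{Tr}f(\mathbf B_n^+)\le K_n$.

**3. Projection stage.** Take the recorded tuple $\mathbf F$ with the smallest $\varepsilon(\mathbf F)$. For $n=N,\dots,1$, replace $\mathbf F_n$ by the projector onto $\min(K_n,I_n)$ dominant eigenvectors of $\boldsymbol\Gamma_n(\mathbf F)$. Return the resulting projectors.

The kernel of $\mathbf B_n$ is $\mathcal H_n$ throughout. Thus $\operatorname{Tr}f(\mathbf B_n^+)=d_n\le K_n$ for large $s_n$, and the least admissible $s_n$ exists. It is found by solving a piecewise quadratic equation in $e^{s_n}$.

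Since $\mathbf L_n$ vanishes on $\mathcal H_n$, we can write $\mathbf L_n=\mathbf B_n^{1/2}\mathbf W_n\mathbf B_n^{1/2}$, with $\mathbf W_n\succeq\mathbf 0$ supported on $\mathcal H_n^\perp$. Let $\mathbf E_{n,g}$ project onto the eigenvectors of level $g$ in $\mathcal H_n^\perp$. Grouping the indices of the other modes by level gives
$$\mathbf W_n=\sum_{\mathbf M}\frac1{|S|}\,\mathbf D_{\mathbf M}\,\boldsymbol\Gamma_n(\mathbf M)\,\mathbf D_{\mathbf M}.\tag{10}$$
Here each $\mathbf M_m$, $m\ne n$, ranges over $\mathbf I-\mathbf B_m$ and the matrices $\mathbf B_m\mathbf E_{m,g}$. The set $S$ consists of $n$ and the modes with a choice of the second type. The matrix $\mathbf D_{\mathbf M}$ is diagonal, with entries $h_S/g_{n,i}\le|S|$ on $\mathcal H_n^\perp$ and zero on $\mathcal H_n$.

ShaRP is therefore a deterministic modal method with $\mathcal O(TN(p+1)^{N-1})$ queries. Computed directly, a sweep costs $\mathcal O(N)$ factorizations of matrices of sizes $I_n\times I_n$ and $\mathcal O(2^NJ\prod_nI_n\sum_nI_n)$ further operations.

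Several ingredients have precedents. Shrinking a spectrum and charging the removed energy to the optimum is the principle of Frequent Directions [11], and it is related to the local ratio technique [12]. Splitting a tensor into one part per mode underlies the latent Schatten norms [13]. The potential argument below follows the pattern of multiplicative weights analyses [14]. What yields the exact factor (1) is the combination of the splitting (7) with the harmonic sharing (8).

### B. Rank constraint

**Lemma 1.** *Suppose $\mathbf 0\preceq\mathbf F_n\preceq\mathbf I$ and $\operatorname{Tr}\mathbf F_n\le K_n$, with $K_n$ an integer, for all $n$. The projection stage returns projectors of ranks at most $K_n$ with $\varepsilon(\hat{\mathbf P})\le\varepsilon(\mathbf F)$.*

*Proof.* We have $\varepsilon(\mathbf F)=\|\mathcal X\|_F^2-\operatorname{Tr}(\mathbf F_n\boldsymbol\Gamma_n(\mathbf F))$, where $\boldsymbol\Gamma_n(\mathbf F)\succeq\mathbf 0$ does not involve $\mathbf F_n$. By Ky Fan's principle, the trace is at most the sum of the $\min(K_n,I_n)$ largest eigenvalues of $\boldsymbol\Gamma_n(\mathbf F)$. So no replacement increases $\varepsilon$. ∎

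Every recorded tuple satisfies the hypothesis. The analysis of the first two stages will not use the integrality of $K_n$.

### C. Error analysis

We first show that keeping the subspaces $\mathcal H_n$ costs almost nothing.

**Lemma 2.** *There are subspaces $\mathcal U_n=\mathcal H_n\oplus\mathcal V_n$, with $\mathcal V_n\perp\mathcal H_n$ and $\dim\mathcal U_n\le(1+1/p)R_n$, whose projectors $\mathbf P_n$ satisfy $\varepsilon(\mathbf P)\le(1+N/p)^2\varepsilon_\star$.*

*Proof.* Let $\mathcal Y$ solve (2), and fix $n$. The tensor $\mathcal Y\bullet_n\mathbf A$ is feasible for every $\mathbf A$, so the normal equations give $(\mathbf X_{\langle n\rangle}-\mathbf Y_{\langle n\rangle})\mathbf Y_{\langle n\rangle}^H=\mathbf 0$. In other words, $\mathcal Y$ is unchanged by a row-space projection of the kind used in SeLRAP. Hence
$$\mathbf G_n=\mathbf Y_{\langle n\rangle}\mathbf Y_{\langle n\rangle}^H+\boldsymbol\Delta,\qquad\boldsymbol\Delta\succeq\mathbf 0,\qquad\operatorname{Tr}\boldsymbol\Delta=\varepsilon_\star\le1.$$
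Let $\boldsymbol\Delta_0$ be $\boldsymbol\Delta$ with its $\lfloor R_n/p\rfloor$ largest eigenvalues set to zero. Then $\|\boldsymbol\Delta_0\|_2\le p/R_n$ and $\|\boldsymbol\Delta_0\|_F^2\le p/R_n$. The matrix $\mathbf C\triangleq\mathbf G_n-\boldsymbol\Delta_0$ satisfies $\mathbf C\succeq\mathbf Y_{\langle n\rangle}\mathbf Y_{\langle n\rangle}^H$ and has rank at most $(1+1/p)R_n$.

Partition $\mathbf C$ according to $\mathcal H_n\oplus\mathcal H_n^\perp$. Since $\mathbf G_n$ is block diagonal,
$$\mathbf C_{11}\succeq\frac{\Lambda-p}{R_n}\mathbf I\succeq\frac{p^3}{R_n}\mathbf I,\qquad\|\mathbf C_{21}\|_F^2\le\frac p{R_n}.$$
Let $\mathcal V_n$ be the range of the Schur complement $\mathbf C_{22}-\mathbf C_{21}\mathbf C_{11}^{-1}\mathbf C_{12}$, or of $\mathbf C$ if $\mathcal H_n=\{\mathbf 0\}$. Then $\dim\mathcal U_n=\operatorname{rank}\mathbf C$, and
$$\|(\mathbf I-\mathbf P_n)\mathbf Y_{\langle n\rangle}\|_F^2\le\operatorname{Tr}\big((\mathbf I-\mathbf P_n)\mathbf C\big)\le\|\mathbf C_{21}\mathbf C_{11}^{-1/2}\|_F^2\le p^{-2}.\tag{11}$$
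Summing over $n$ gives $\|\mathcal Y-\mathcal Y\bullet_{n=1}^N\mathbf P_n\|_F^2\le N/p^2$. By the triangle inequality, $\varepsilon(\mathbf P)^{1/2}\le\varepsilon_\star^{1/2}+\sqrt N/p$. The claim follows from (5). ∎

Fix these subspaces, which appear only in the analysis. In a given sweep, let $\tilde{\mathbf P}_n$ project onto $\mathbf B_n^{1/2}\mathcal U_n=\mathbf B_n^{1/2}\mathcal V_n$, and define the *gap*
$$\gamma\triangleq\sum_{n=1}^N\operatorname{Tr}\big((\tilde{\mathbf P}_n-\theta_n'\mathbf F_n)\mathbf L_n\big).$$
The factor $\rho$ enters through the next lemma.

**Lemma 3.** *In every sweep, $(1-\delta/16)\,\varepsilon(\mathbf F)\le\rho\,(\varepsilon(\mathbf P)+\gamma)$.*

*Proof.* Let $\mathcal Y\triangleq\mathcal X\bullet_{n=1}^N\mathbf P_n$, and define $\mathcal Y_S$ as in (7). Because $\mathbf B_n+(\mathbf I-\mathbf B_n)=\mathbf I$,
$$\varepsilon(\mathbf P)=\sum_S\|\mathcal X_S-\mathcal Y_S\|_F^2.$$
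For $S\ne\emptyset$, let $\Pi_S$ apply $\tilde{\mathbf P}_n$ in each mode $n\in S$. This projector fixes $\mathcal Y_S$, so
$$\|\mathcal X_S-\mathcal Y_S\|_F^2\ge\|\mathcal X_S\|_F^2-\|\Pi_S\mathcal X_S\|_F^2.$$
By (8) and convexity,
$$\|\Pi_S\mathcal X_S\|_F^2\le\frac1{|S|}\sum_{n\in S}\|\mathcal X_{S,n}\bullet_n\tilde{\mathbf P}_n\|_F^2.$$
Therefore
$$\varepsilon(\mathbf P)\ge\sum_{S\ne\emptyset}\|\mathcal X_S\|_F^2-\sum_n\operatorname{Tr}(\tilde{\mathbf P}_n\mathbf L_n).$$
On the other hand, (6) and the identity $|S|^{-1}\sum_{n\in S}h_S^2/g_{n,i_n}=h_S$ give
$$\sum_n\theta_n'\operatorname{Tr}(\mathbf F_n\mathbf L_n)\le\sum_{S\ne\emptyset}\sum_{\mathbf i,j}|[\mathcal X_S]_{\mathbf i,j}|^2\,h_S(\mathbf i).$$
Combining the last two inequalities,
$$\varepsilon(\mathbf P)+\gamma\ge\sum_{S\ne\emptyset}\sum_{\mathbf i,j}|[\mathcal X_S]_{\mathbf i,j}|^2\,\big(1-h_S(\mathbf i)\big).\tag{12}$$

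The rest is a scalar computation. Fix $\mathbf i$, and abbreviate $b_n=b_{n,i_n}$ and $f_n=f_{n,i_n}$. Let $x\le\bar\theta$ be the harmonic mean of the numbers $\theta_nf_n$, $n\in S$, taken as zero if one of them vanishes. The harmonic mean is at most the geometric mean, so
$$\prod_{n\in S}f_n\ge\prod_{n\in S}\frac x{\theta_n}\ge\prod_{n=1}^N\min(1,x/\theta_n).$$
By (1), this implies $1-\prod_{n\in S}f_n\le\rho(1-x)$.

The partial derivatives of the harmonic mean $h$ of positive numbers $g_n$ are $|S|w_n^2$, where the $w_n=h/(|S|g_n)$ sum to one. The derivatives thus sum to at most $N$, and (6) yields
$$h_S\le x+2N/p\le x+(1-x)\delta/20.$$
Consequently,
$$\rho\,(1-h_S)\ge(1-\delta/20)\Big(1-\prod_{n\in S}f_n\Big).\tag{13}$$

Next, $|[\mathcal X_S]_{\mathbf i,j}|^2=|[\mathcal X]_{\mathbf i,j}|^2\prod_{n\in S}b_n\prod_{n\notin S}(1-b_n)$, and
$$\sum_S\prod_{n\in S}b_n\prod_{n\notin S}(1-b_n)\Big(1-\prod_{n\in S}f_n\Big)=1-\prod_n\big(1-b_n(1-f_n)\big).\tag{14}$$
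For $t,a_n\in[0,1]$, concavity in $t$ gives
$$1-\prod_n(1-ta_n)\ge t\Big(1-\prod_n(1-a_n)\Big).\tag{15}$$
Since $f_n<1$ forces $b_n>1-1/p$, the right-hand side of (14) is at least $(1-1/p)(1-\prod_nf_n)$. Inserting (13) and (14) into (12), we obtain
$$\rho(\varepsilon(\mathbf P)+\gamma)\ge(1-\delta/20)(1-1/p)\,\varepsilon(\mathbf F).$$
The lemma follows because $1/p\le\delta/80$. ∎

It remains to find a sweep with a small gap. The deflation stage ensures that the loads are bounded.

**Lemma 4.** *In every sweep, $\|\mathbf W_n\|_2\le Np\Lambda/R_n$ and $\operatorname{Tr}\mathbf W_n\le N(\Lambda+1)$.*

*Proof.* In (10), the matrices $\boldsymbol\Gamma_n(\mathbf M)$ are positive semidefinite and sum to $\mathbf G_n$. On the range of $\mathbf E_{n,g}$, each $\mathbf D_{\mathbf M}$ is a scalar in $[0,|S|]$. Hence
$$\mathbf E_{n,g}\mathbf W_n\mathbf E_{n,g}\preceq N\,\mathbf E_{n,g}\mathbf G_n\mathbf E_{n,g}.\tag{16}$$
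By the Cauchy–Schwarz inequality, a positive semidefinite matrix with at most $p$ diagonal blocks is bounded by $p$ times its block diagonal part. Thus
$$\mathbf W_n\preceq Np\sum_g\mathbf E_{n,g}\mathbf G_n\mathbf E_{n,g}.\tag{17}$$
On $\mathcal H_n^\perp$, the matrix $\mathbf G_n$ has norm at most $\Lambda/R_n$ and trace at most $R_n(\Lambda/R_n)+\xi=\Lambda+1$. The two claims follow from (17) and (16), respectively. ∎

**Lemma 5.** *Some sweep has $\gamma\le2/p$.*

*Proof.* Fix a mode, omit its index, and restrict all matrices to $\mathcal H^\perp$, where $\mathbf B$ is invertible. Let $\mathbf V$ be an orthonormal basis of $\mathcal V$. By Lemma 2 and $\theta'\le1$, its number of columns satisfies
$$v\le\theta'K-d\le\theta'(K-d).$$
Define
$$\omega(b)\triangleq\frac p2\max\{0,\,b-1+1/p\}^2,\qquad\phi(b)\triangleq\int_b^1\frac{f(t)}t\,dt.$$
Since $f(b)=1-b\,\omega'(b)$, we have $\phi(b)=-\log b+\omega(b)-\omega(1)$. Consider the potential
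$$\Psi(\mathbf B)\triangleq\log\det(\mathbf V^H\mathbf B\mathbf V)+\theta'\operatorname{Tr}\phi(\mathbf B),$$
which is initially zero.

*The step from $\mathbf B$ to $\mathbf B'$.* Put $\mathbf Z\triangleq\eta R\mathbf L$, and note that $(\mathbf I+\mathbf Z)^{-1}\preceq\mathbf I-\mathbf Z+\mathbf Z^2$. Let $\tilde{\mathbf V}$ be an orthonormal basis of $\mathbf B^{1/2}\mathcal V$. Using $\log\det\mathbf A\le\operatorname{Tr}(\mathbf A-\mathbf I)$, the first term of $\Psi$ changes by
$$\log\det\big(\tilde{\mathbf V}^H(\mathbf I+\mathbf Z)^{-1}\tilde{\mathbf V}\big)\le-\operatorname{Tr}(\tilde{\mathbf P}\mathbf Z)+\|\mathbf Z\|_F^2.$$
The quantity $-\log\det\mathbf B$ changes by $\log\det(\mathbf I+\mathbf Z)\le\operatorname{Tr}\mathbf Z$.

Now $\operatorname{Tr}\omega(\mathbf B)$ is $p/2$ times the squared Frobenius distance from $\mathbf B$ to the set $\{\mathbf A\preceq(1-1/p)\mathbf I\}$. The nearest point is $\mathbf B-\omega'(\mathbf B)/p$. Using that same point for $\mathbf B'$ gives
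$$\begin{aligned}\operatorname{Tr}\omega(\mathbf B')-\operatorname{Tr}\omega(\mathbf B)&\le\operatorname{Tr}\big(\omega'(\mathbf B)(\mathbf B'-\mathbf B)\big)+\tfrac p2\|\mathbf B'-\mathbf B\|_F^2\\&\le-\operatorname{Tr}\big((\mathbf I-\mathbf F)\mathbf Z\big)+(1+\tfrac p2)\|\mathbf Z\|_F^2.\end{aligned}$$
Here we used $\mathbf B\,\omega'(\mathbf B)=\mathbf I-\mathbf F$ and $\|\mathbf B'-\mathbf B\|_F\le\|\mathbf Z\|_F$. As $2+p/2\le p$, the three estimates add up to
$$\Psi(\mathbf B')-\Psi(\mathbf B)\le-\operatorname{Tr}\big((\tilde{\mathbf P}-\theta'\mathbf F)\mathbf Z\big)+p\|\mathbf Z\|_F^2.\tag{18}$$

*The step from $\mathbf B'$ to $\mathbf B^+$.* Let $\mathbf B_u\triangleq\min(1,e^u\mathbf B')$. Because $f(1)=0$,
$$\frac d{du}\operatorname{Tr}\phi(\mathbf B_u)=-\operatorname{Tr}f(\mathbf B_u).$$
By the minimality of $s$, this derivative is less than $-(K-d)$ for $0\le u<s$. Also, $\mathbf B^+\preceq e^s\mathbf B'$. Hence
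$$\Psi(\mathbf B^+)-\Psi(\mathbf B')\le s\big(v-\theta'(K-d)\big)\le0.\tag{19}$$

*Summation.* We have $(\mathbf B^+)^{-1}\preceq(\mathbf B')^{-1}=\mathbf B^{-1}+\eta R\mathbf W$. By Lemma 4, after $T$ sweeps,
$$\|\mathbf B^{-1}\|_2\le1+T\eta Np\Lambda\le p^8.$$
Since $\phi\ge0$ and $v\le2R$, the final potential is at least $-16R\log p$. Lemma 4 also gives
$$R\|\mathbf L\|_F^2\le R\|\mathbf W\|_2\operatorname{Tr}\mathbf W\le6N^2p^7.$$
Divide (18) and (19) by $R_n$, and sum over the modes and the sweeps. The average gap is at most
$$\frac{16N\log p}{T\eta}+6N^3p^8\eta\le\frac2p,$$
where we used $p\ge20N^2$. ∎

**Theorem 6.** *Let $K_n>R_n$ for all $n$, and let $0<\delta\le1$. For every $\mathcal X$, ShaRP returns an approximation $\hat{\mathcal X}=\mathcal X\bullet_{n=1}^N\hat{\mathbf P}_n$ of mrank at most $\mathbf k$ such that*
$$\|\mathcal X-\hat{\mathcal X}\|_F^2\le(1+\delta)\,\rho\,\varepsilon_\star.$$
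*Its number of sweeps is polynomial in $N$, $1/\delta$ and $1/(1-\bar\theta)$, and depends on nothing else.*

*Proof.* For the sweep given by Lemma 5, Lemma 2 and (5) yield
$$\varepsilon(\mathbf P)+\gamma\le\big[(1+N/p)^2+2N/p\big]\varepsilon_\star\le(1+5N/p)\,\varepsilon_\star\le(1+\delta/8)\,\varepsilon_\star.$$
By Lemma 3,
$$\varepsilon(\mathbf F)\le\frac{1+\delta/8}{1-\delta/16}\,\rho\,\varepsilon_\star\le(1+\delta/5)\,\rho\,\varepsilon_\star.\tag{20}$$
Lemma 1 completes the proof. ∎

With a fractional enlargement, the factor $N$ can also be lowered at equal ranks.

**Corollary 7.** *Let $N\ge3$, $\mathbf k=\mathbf r$ and $R=\max_nR_n$. A number of sweeps polynomial in $N$ and $R$ achieves squared error at most $\frac{4R}{4R+1}N\varepsilon_\star$.*

*Proof.* Run the first two stages with the real budgets $R_n+\nu$, where $\nu=1/(4R)$, and with $\delta=1/(20R)$. All ratios are at most $\theta=R/(R+\nu)$. For $y\in[0,1]$,
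$$\frac1N\sum_{j=0}^{N-1}y^j\le\frac{1+y+y^2}3\le\frac1{2-y}.$$
Writing $x=\theta(1-u)$ in (1), we get
$$\rho\le\max_{0\le u\le1}\frac{Nu}{(1+u)(1-\theta+\theta u)}\le\frac N{1+2\sqrt{\theta(1-\theta)}}\le\frac N{1+4/(5R)}.$$

Replace $\mathbf F_n$ by $\max(0,\mathbf F_n-\nu\mathbf I)/(1-\nu)$. The new trace is at most $R_n$. This is clear if at most $R_n$ eigenvalues exceed $\nu$. Otherwise the trace is at most $(R_n+\nu-(R_n+1)\nu)/(1-\nu)=R_n$. By (15), $\varepsilon(\mathbf F)$ grows by a factor at most $1/(1-\nu)$. Apply Lemma 1, and use
$$\Big(1-\frac1{4R}\Big)\Big(1+\frac4{5R}\Big)\ge1+\frac7{20R}\ge(1+\delta)\Big(1+\frac1{4R}\Big).\qquad∎$$

### D. Inexact Gram matrices

With inexact answers, we replace the computed $\mathbf G_n$ and $\mathbf W_n$ by their Hermitian parts. We then clip their eigenvalues to $[0,\infty)$ and $[0,Np\Lambda/R_n]$, respectively. Call the results $\tilde{\mathbf G}_n$ and $\tilde{\mathbf W}_n$. We also take Hermitian parts of the remaining answers.

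**Proposition 8.** *There is $\tau>0$, depending only on $N$, $\delta$ and $\bar\theta$, such that Theorem 6 holds for this version of ShaRP with $\tau$-accurate answers.*

*Proof.* If $\varepsilon_\star=0$, the answers are exact. Otherwise, let $o(1)$ denote quantities that tend to zero with $\tau$, uniformly in the data, dimensions and ranks. All queries of ShaRP have $\|\mathbf M_m\|_2\le1$.

We use Mirsky's inequality $\sum_i|\lambda_i(\mathbf A)-\l_i(\mathbf A')|\le\|\mathbf A-\mathbf A'\|_*$ for Hermitian matrices. It shows that clipping gives a nearest matrix, in nuclear norm, with spectrum in the prescribed interval. After the computed $\xi$ is normalized to one, we therefore have $\|\tilde{\mathbf G}_n-\mathbf G_n\|_*=o(1)$, and (5) holds up to $o(1)$.

In Lemma 2, split $\tilde{\mathbf G}_n-\mathbf Y_{\langle n\rangle}\mathbf Y_{\langle n\rangle}^H=\boldsymbol\Delta-\mathbf N$ into its positive and negative parts. Then $\operatorname{Tr}\boldsymbol\Delta\le1+o(1)$ and $\operatorname{Tr}\mathbf N=o(1)$. Take $\mathbf C=\tilde{\mathbf G}_n+\mathbf N-\boldsymbol\Delta_0$. The rank bound is unchanged, and $\mathbf C_{11}\succeq(p^3/R_n)\mathbf I+\mathbf N_{11}$ for small $\tau$. Positivity of $\mathbf N$ gives $\mathbf N_{21}\mathbf C_{11}^{-1}\mathbf N_{12}\preceq\mathbf N_{22}$. So (11) holds with $p^{-2}+o(1)$.

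Inequalities (16) and (17) remain true for the exact $\mathbf W_n$ and $\mathbf G_n$. Thus $\mathbf W_n$ is bounded by $(Np\Lambda/R_n)\mathbf I$ plus a positive semidefinite matrix of trace $o(1)$. Together with (10), this gives $\|\tilde{\mathbf W}_n-\mathbf W_n\|_*=o(1)$. Hence $\tilde{\mathbf W}_n$ satisfies Lemma 4, up to $o(1)$ in the trace bound.

The proof of Lemma 5 uses only these bounds and the positivity of the loads, so it applies to the computed loads. The corresponding exact gap is at most $2/p+o(1)$. Lemma 3 is unaffected. Selecting the best sweep and running the projection stage lose only $o(1)$. The slack in (20) absorbs all these terms. ∎

## IV. OPTIMALITY AMONG MODAL METHODS

The lower bound uses a resisting oracle [15] and follows the idea of a symmetry gap [16]. Queries are answered as if the energy were spread evenly over all directions. We then exhibit a tensor that is consistent with these answers but splits into two blocks.

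**Theorem 9.** *Fix rational numbers $\theta_n\in(0,1]$, a number of queries $Q$, and $0<\delta<1$. In each of the following settings there are dimensions, and ranks with $R_n/K_n=\theta_n$, for which the statement holds.*

*(a) Let $N\ge2$, and allow $J>1$. Every deterministic modal method making at most $Q$ exact queries has error greater than $(\rho-\delta)\varepsilon_\star$ on some tensor.*

*(b) Let $N\ge3$ and $J=1$, and fix $\tau>0$. For every randomized modal method making at most $Q$ queries, there are a tensor and $\tau$-accurate answers for which the error exceeds $(\rho-\delta)\varepsilon_\star$ with probability at least $1/2$.*

*Proof.* Choose a rational $x\in(0,1)$ at which the quotient in (1) exceeds $\rho-\delta$, and write $\pi\triangleq\prod_n\min(1,x/\theta_n)$. Take $R_n=R$, $K_n=R/\theta_n$ and $I_n=I=R/x$, where $R$ is large and all these numbers are integers.

Run the method with the *flat answers*
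$$\boldsymbol\Gamma_n^\circ(\mathbf M)\triangleq\Big(\prod_{m\ne n}\frac{\operatorname{Tr}\mathbf M_m}I\Big)\frac{\mathbf I}I.\tag{21}$$
This fixes its queries and its output $\hat{\mathbf P}$. Given matrices $\mathbf 0\preceq\mathbf A_n\preceq\mathbf I$ of trace $R$, put
$$\boldsymbol\Sigma\triangleq x\,\boxtimes_{n=1}^N\frac{\mathbf A_n}R+(1-x)\,\boxtimes_{n=1}^N\frac{\mathbf I-\mathbf A_n}{I-R}.$$
Then $\operatorname{Tr}\boldsymbol\Sigma=1$. Note that $x/R=(1-x)/(I-R)=1/I$. Hence, if
$$\operatorname{Tr}(\mathbf A_m\mathbf M_m)=x\operatorname{Tr}\mathbf M_m\tag{22}$$
for all $m\ne n$, then for *every* $\mathbf M_n$,
$$\operatorname{Tr}\big(\boldsymbol\Sigma\,(\boxtimes_{m=1}^N\mathbf M_m)\big)=\prod_{m=1}^N\frac{\operatorname{Tr}\mathbf M_m}I.\tag{23}$$

(a) In each mode $m$, impose (22) for the identity, for $\hat{\mathbf P}_m$, and for every queried matrix. These are at most $2Q+2$ real linear equations. Their solution set within $\{\mathbf 0\preceq\mathbf A\preceq\mathbf I\}$ is compact and convex, and it contains $x\mathbf I$. Let $\mathbf A_m$ be an extreme point of this set.

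We use the standard dimension count [17]. If $\mathbf A_m$ has $q$ eigenvalues in $(0,1)$, the Hermitian perturbations on the corresponding eigenspace form a real space of dimension $q^2$. Extremality forces $q\le q_0\triangleq\sqrt{2Q+2}$. So the eigenvalue $1$ has multiplicity between $R-q_0$ and $R$.

Let $J=I^N$, and let the $J$ vectorized slices of $\mathcal X$ be the columns of $\boldsymbol\Sigma^{1/2}$. Then $\langle\mathcal X,\mathcal X\bullet_{m=1}^N\mathbf M_m\rangle$ is the left-hand side of (23). All the flat answers are therefore exact for $\mathcal X$, and
$$\varepsilon(\hat{\mathbf P})=1-\prod_n\frac{\operatorname{Tr}\hat{\mathbf P}_n}I\ge1-\pi.$$
Projecting instead onto the eigenspaces of the $\mathbf A_n$ for the eigenvalue $1$ gives
$$\varepsilon_\star\le1-x(1-q_0/R)^N.$$
This tends to $1-x$ as $R\to\infty$, which proves (a).

(b) Condition on the random choices of the method, and normalize its nonzero query matrices to unit spectral norm. Let the $\mathbf A_n$ be coordinate projectors onto independent, uniformly random sets of $R$ indices. Let $\operatorname{vec}(\mathcal X)=\boldsymbol\Sigma^{1/2}\mathbf z$, where $\mathbf z$ is a standard complex Gaussian vector. Below, $o(1)$ refers to convergence in probability as $R\to\infty$, uniformly over methods.

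For $\|\mathbf M_m\|_2\le1$, the number $\operatorname{Tr}(\mathbf A_m\mathbf M_m)/R$ is a sample mean with expectation $\operatorname{Tr}\mathbf M_m/I$ and variance at most $1/R$. Thus, for each query, (23) holds up to $o(1)$, uniformly over $\|\mathbf M_n\|_2\le1$.

The Hanson–Wright inequality [18] states that, for an absolute constant $c>0$ and every matrix $\mathbf H$,
$$\Pr\big\{|\mathbf z^H\mathbf H\mathbf z-\operatorname{Tr}\mathbf H|>t\big\}\le4\exp\Big(-c\min\Big\{\frac{t^2}{\|\mathbf H\|_F^2},\frac t{\|\mathbf H\|_2}\Big\}\Big).$$
Take $\mathbf H=\boldsymbol\Sigma^{1/2}(\boxtimes_m\mathbf M_m)\boldsymbol\Sigma^{1/2}$. Both $\|\mathbf H\|_2$ and $\|\mathbf H\|_F^2$ are at most $\|\boldsymbol\Sigma\|_2=\mathcal O(I^{-N})$. For fixed $t$, the probability is therefore $\exp(-\Omega(I^N))$.

The spectral unit ball of the matrices $\mathbf M_n$ has a $1/2$-net of size at most $5^{2I^2}$. Since $N\ge3$, a union bound over this net applies. By the duality of the spectral and nuclear norms,
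$$\|\boldsymbol\Gamma_n(\mathbf M)-\boldsymbol\Gamma_n^\circ(\mathbf M)\|_*=o(1)$$
for all $Q$ queries. The same estimates give $\|\mathbf G_1-\mathbf I/I\|_*=o(1)$, $\varepsilon(\mathbf A)=1-x+o(1)$ and $\varepsilon(\hat{\mathbf P})\ge1-\pi-o(1)$. The first two of these imply $\varepsilon_\star=1-x+o(1)$.

Let the oracle return the flat answer whenever it is $\tau$-accurate, and the exact answer otherwise. With probability tending to one, the method then follows the run fixed by (21), and its error exceeds $(\rho-\delta)\varepsilon_\star$. Averaging over its random choices yields a single tensor with the stated property. ∎

For rational $\theta_n<1$, Theorems 6 and 9(a) show that $\rho$ is exactly the infimum of the factors that deterministic modal methods can guarantee with boundedly many exact queries, when $J$ is arbitrary. Proposition 8 and Theorem 9(b) give the same infimum for ordinary tensors of order $N\ge3$, over methods that use boundedly many queries of some fixed positive tolerance. For $\theta_n=1$ we have $\rho=N$. In these two settings, Theorem 9 thus extends the tightness result of [7] from three algorithms to the whole class.

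## V. COMPARISON WITH THOSVD, SeMP AND SeLRAP

Suppose $R_n=R$ and $K_n=K$ for all $n$, and let $\theta=R/K<1$. Then
$$\rho=\max_{0\le y\le1}\frac{1-y^N}{1-\theta y}<\min\Big\{N,\frac1{1-\theta}\Big\}.$$

**Corollary 10.** *For $0<\alpha<N-1$, we have $\rho\le1+\alpha$ if and only if*
$$\frac KR\ge\frac{1+\alpha}N\Big(\frac{N-1}\alpha\Big)^{1-1/N}.$$

*Proof.* Let $\beta=(\alpha/(N-1))^{1/N}$. The tangent to $y^N$ at $\beta$ gives $1-y^N\le1+\alpha-N\beta^{N-1}y$, with equality at $y=\beta$. Hence $\rho\le1+\alpha$ exactly when $(1+\alpha)\theta\le N\beta^{N-1}$. ∎

For $\alpha\le1$, apply Corollary 10 with $\alpha/3$ and Theorem 6 with $\delta=\alpha/3$. It follows that ShaRP reaches the factor $1+\alpha$ with $K=\mathcal O(R/\alpha^{1-1/N})$. The three earlier methods need $K\ge R/\alpha$.

**Proposition 11.** *Let $N\ge3$, and process the modes in the natural order. The worst-case factors of THOSVD, SeMP and SeLRAP are at least $1+R/K$.*

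*Proof.* Let $\mathcal X=\mathcal D+\mathcal C$, where the two terms use disjoint indices in every mode. Here $\mathcal D$ is diagonal with $R$ unit entries and, for some $\nu>0$,
$$\mathcal C=\sqrt{\frac{1+\nu}L}\ \sum_{i=1}^K\sum_{l=1}^L\mathbf e_i\otimes\mathbf e_{(i,l)}\otimes\dots\otimes\mathbf e_{(i,l)}.$$
Then $\varepsilon_\star\le\|\mathcal C\|_F^2=K(1+\nu)$.

The $K$ dominant singular vectors in mode 1 belong to $\mathcal C$, so the first truncation removes $\mathcal D$. The backward projections of SeLRAP act on the modes $n<N$, and cannot restore the mode-$N$ indices of $\mathcal D$. All three outputs are thus orthogonal to $\mathcal D$, and have mode-2 rank at most $K$.

The matrix $\mathbf C_{\langle2\rangle}$ has $KL$ equal nonzero singular values. The squared error is therefore at least $R+K(1+\nu)(1-1/L)$. Let $\nu\to0$ and $L\to\infty$. ∎

Table I evaluates these formulas.

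**TABLE I.** Worst-case factors for the squared error.

| $K/R$ | 1.25 | 2 | 4 | 10 |
|---|---|---|---|---|
| THOSVD, SeMP, SeLRAP (lower bound) | 1.800 | 1.500 | 1.250 | 1.100 |
| $\rho$ for $N=3$ | 1.512 | 1.173 | 1.052 | 1.012 |
| $\rho$ for $N=4$ | 1.727 | 1.253 | 1.083 | 1.023 |

## VI. CONCLUSION

We have identified (1) as the exact trade-off between rank and error for modal methods with boundedly many queries, in the two settings of Theorem 9. ShaRP approaches this factor on every tensor. Compared with THOSVD, SeMP and SeLRAP, it lowers the rank enlargement needed for a factor $1+\alpha$ from at least $1/\alpha$ to $\mathcal O(1/\alpha^{1-1/N})$.

The lower bounds do not cover general polynomial-time algorithms. Nor do they cover exact queries combined with randomization or with the restriction $J=1$. It also remains open how few sweeps suffice to approach $\rho$.
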